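# On the Best Accuracy of Direct Search with an Arbitrary Set of Directions in γ-Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a function of $k$ variables that lies within $\gamma$ of a smooth strongly convex function with condition number $\kappa\ge4$. A method may compare function values along a prescribed set of directions, adaptively, randomly and as often as it likes. If the set has cosine measure $\eta\le1/\sqrt2$, descent methods can stop with an error of order $\gamma\kappa/\eta^2$. We prove that the best possible error is $\gamma\sqrt\kappa/\eta$, up to an additive $2\gamma$ and a factor depending only on $k$. Up to a factor $O(\ln^{3/2}\kappa)$, we also find the dependence on $k$ for steps that change $b\le k/2$ coordinates and for the best set of $m$ directions, with $m$ up to an exponential bound. The general upper estimate does not come from an efficient method. When the convex function has nearly maximal curvature along all coordinate lines, we give a polynomial coordinate algorithm whose error is optimal up to a logarithm.

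**Key words.** Direct search, cosine measure, comparison oracle, global optimization, bounded perturbations, lower bounds.

## 1. Introduction

Consider the problem
$$F(x)\to\inf_{x\in E_k},\tag{1}$$
where $E_k$ is Euclidean space of dimension $k\ge2$. Fix $\gamma>0$ and $0<l\le L$, and put $\kappa=L/l$. Let $\mathcal S$ be the class of functions that are strongly convex with parameter $l$ and have an $L$-Lipschitz gradient.

DEFINITION 1.1 (see [1]). Problem (1), with $F$ Borel, is *γ-convex structured* if $|F-\phi|\le\gamma$ on $E_k$ for some $\phi\in\mathcal S$, called a *skeleton* of $F$. □

Zavriev [1] showed that finite-difference gradient descent solves such problems with error $2\gamma(k\kappa+1)$, and that coordinate descent does nearly as well. The second method only compares values of $F$ along coordinate lines. We ask how far its estimate can be improved by better directions, better rules, randomization or more time.

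DEFINITION 1.2. Let $D$ be a set of unit vectors spanning $E_k$. A *$D$-line* is a line parallel to an element of $D$. A *$D$-comparison* returns $\operatorname{sign}(F(x)-F(y))$ for two points of a $D$-line. A *$D$-method* is a possibly randomized algorithm that knows $l,L,\gamma$, makes an almost surely finite number of adaptively chosen $D$-comparisons, and returns a point $\hat x$. Set
$$R(D)=\inf_{D\text{-methods}}\ \sup_F\ \mathbf E\,[F(\hat x)-\inf F],$$
where the supremum is over γ-convex structured problems. □

The cosine measure [2] of $D\cup(-D)$ is
$$\eta=\min_{\|v\|=1}\ \sup_{d\in D}|\langle v,d\rangle| .$$
If no step $\pm2\sqrt{\gamma/L}\,d$, $d\in D$, decreases $F$ at $x$, then $\|\nabla\phi(x)\|\le2\sqrt{\gamma L}/\eta$. The error at $x$ is then at most $2\gamma(\kappa/\eta^2+1)$. This is the argument of [1], where $\eta^2=1/k$. For descent methods it is essentially sharp.

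EXAMPLE 1.3. Let $v$ attain the minimum defining $\eta$, and let
$$\phi(x)=\big(L\|x\|^2-(L-l)\langle v,x\rangle^2\big)/2 .$$
Take $x^0=tv$ with $\phi(x^0)=2\gamma(\kappa(\eta^{-2}-1)+1)$. On a $D$-line through $x^0$, $\phi$ decreases by at most $\phi(x^0)\,l\eta^2/(L-(L-l)\eta^2)=2\gamma$. Put $F(x^0)=\phi(x^0)-\gamma$, and $F=\phi+\gamma$ elsewhere. Then no step along $D$ improves $x^0$, and its error is $2\gamma\kappa(\eta^{-2}-1)$. □

Our main results are the following. Here $\kappa\ge4$, $\rho(D)=2+R(D)/\gamma$, and $c,C$ are positive absolute constants.

(i) For every $D$ with $\eta\le1/\sqrt2$,
$$c\,\sqrt\kappa/\eta\ \le\ \rho(D)\ \le\ C\sqrt k\,(\ln k)\,\sqrt\kappa/\eta .$$
Thus in a fixed dimension the factor $\kappa/\eta^2$ can be replaced by its square root, and by nothing smaller.

(ii) If $D$ consists of all unit vectors with at most $b\le k/2$ nonzero coordinates, then
$$c\,(k/b)\sqrt\kappa\ \le\ \rho(D)\ \le\ C\,(k/b)\sqrt\kappa\,\ln^{3/2}\kappa .$$
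For $b=1$ the logarithm can be dropped.

(iii) If $m\ge k$ and $\ln(3m/k)\le k/25$, then
$$\frac{c\,k\sqrt\kappa}{\ln(3m/k)}\ \le\ \inf_{|D|\le m}\rho(D)\ \le\ \frac{C\,k\sqrt\kappa\,\ln^{3/2}\kappa}{\ln(3m/k)} .$$

(iv) Suppose the skeleton has curvature at least $L/\nu$ along coordinate lines. Then a simple nonmonotone algorithm reaches expected error $O(\nu k\gamma\sqrt\kappa\ln\kappa)$ with polynomially many coordinate comparisons.

Direct search with bounded noise is surveyed in [3]. Coordinate methods based on comparisons were studied in [4] for random errors and in [5] for bounded errors. The noise term in [5] has the order $k\kappa\gamma$ of [1], and the accelerated method of [5] is analysed for exact comparisons.

Methods that use function values were studied in [6–8]; in the smooth strongly convex case they reach order $\sqrt{k\kappa}\,\gamma$ [8]. The lower bounds in those papers require a limited budget, since unlimited values give error $O(\gamma)$. Our lower bounds hold for every budget.

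Section 2 constructs problems that $D$-comparisons cannot distinguish. Section 3 shows that skeletons consistent with the same comparisons have a common approximate minimizer. Statements (i)–(iii) are derived in Section 4, and (iv) in Section 5.

Several tools are borrowed. Section 3 uses Gibbs measures as in [10], matching pursuit [11], the dyadic argument familiar from approximate convexity [12], and Maurey's sampling argument [13]. Section 5 is related to over-relaxation in Monte Carlo methods [14], and it averages entropy dissipation over time as in [15].

## 2. Indistinguishable Problems and the Lower Estimate

For two points $x,x'$ of a $D$-line, write $\Delta f=f(x)-f(x')$. The first lemma shows that a perturbation can hide the sign of a term of the skeleton.

LEMMA 2.1. *Let continuous functions $\phi_0,\psi$ satisfy*
$$|\Delta\psi|\le|\Delta\phi_0|/8+5\gamma/16\tag{2}$$
*on all $D$-lines. Then there is a Borel function $F_0$ with $|F_0-\phi_0|\le\gamma$ such that $F_0+\psi$ and $F_0-\psi$ have the same $D$-comparisons.*

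*Proof.* Let $\omega$ be the $2\gamma$-periodic function with $\omega(t)=t$ on $[-\gamma,\gamma)$. Put $F_0=\phi_0+\omega(2\psi-\phi_0)$. Then $F_0\equiv2\psi\pmod{2\gamma}$.

Suppose that $\Delta F_0+\Delta\psi$ and $\Delta F_0-\Delta\psi$ have different signs. Then $|\Delta F_0|\le|\Delta\psi|$ and $\Delta\psi\ne0$. So $\Delta F_0-2\Delta\psi$ is a nonzero multiple of $2\gamma$, which gives $|\Delta\psi|\ge2\gamma/3$.

On the other hand, $|\Delta\phi_0|\le|\Delta\psi|+2\gamma$. By (2), $|\Delta\psi|\le9\gamma/14<2\gamma/3$, a contradiction. □

DEFINITION 2.2. A pair $(s,\tau)$, with $s$ a positive integer and $\tau>0$, is an *obstruction* for $D$ if there is a unit vector $v$ such that
$$\|w\|^2\ge(1+\tau^2)\langle v,w\rangle^2$$
for every linear combination $w$ of at most $s$ elements of $D$. □

THEOREM 2.3. *Let $(s,\tau)$ be an obstruction for $D$, and let $\kappa\ge2$, $\kappa\tau^2\ge4$. Then*
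$$R(D)\ge\gamma\left(\frac{s\tau\sqrt\kappa}{7000}-2\right).$$

*Proof. Step 1: a group of reflections.* Put $l'=16l/15$ and $L'=16L/17$, so $l'\le L'$. Let $A$ be the symmetric operator equal to $l'$ on $v$ and to $L'$ on $v^\perp$. We use the variable $y=A^{1/2}x$.

For $d\in D$ let $r_d$ be the orthogonal reflection with normal $A^{1/2}d$. Let $G$ be the group generated by these reflections. For $g\in G$ let $|g|$ be the least number of them whose product is $g$.

If $w$ is a combination of at most $s$ elements of $D$, then
$$\langle v,A^{1/2}w\rangle^2=l'\langle v,w\rangle^2,\qquad\|A^{1/2}w\|^2\ge(l'+L'\tau^2)\langle v,w\rangle^2 .$$
So the projection of $v$ on the span of any $s$ normals has length at most $\theta/2$, where
$$\theta=2\,(1+15\kappa\tau^2/17)^{-1/2}\le1 .$$
A product of at most $s$ reflections fixes the orthogonal complement of their normals, and therefore moves $v$ by at most $\theta$.

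Split an arbitrary $g$ into $\lceil|g|/s\rceil$ such products. They are isometries, so
$$\|gv-v\|\le\min\{2,\ \theta+\theta|g|/s\}.$$
Hence $\|gv-v\|^2-\theta^2\le3\theta|g|/s$, and
$$\langle gv,v\rangle\ge\frac12-\frac{3\theta|g|}{2s}.\tag{3}$$

*Step 2: an almost invariant convex function.* Define $a>0$ by $a^2=8\gamma s/(3\theta)$, and put
$$u(y)=\sup_{g\in G}\big(a\langle gv,y\rangle-4\gamma|g|\big),\qquad e(y)=\min_z\big(u(z)+\|y-z\|^2/2\big).$$
The function $u$ is finite and convex. Its Moreau envelope $e$ is convex with 1-Lipschitz gradient, and $p=\nabla e(0)$ is a subgradient of $u$ at $-p$ (see [9]).

Multiplication by $r_d$ changes $|g|$ by at most one. Hence $|u\circ r_d-u|\le4\gamma$, and so
$$|e\circ r_d-e|\le4\gamma\qquad(d\in D).\tag{4}$$

We have $u(y)\ge a\langle v,y\rangle$, and (3) gives $u(-av)\le-a^2/2$. Therefore
$$-a^2/2\ \ge\ u(-av)\ \ge\ u(-p)+\langle p,p-av\rangle\ \ge\ -2a\|p\| .$$
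It follows that
$$\|p\|^2\ge\frac{a^2}{16}=\frac{\gamma s}{6\theta}\ge\frac{\gamma s\tau\sqrt\kappa}{12.8}.\tag{5}$$

*Step 3: the skeletons.* Set
$$\phi_0=\|y\|^2/2,\qquad\psi=(e(y)-e(0))/16,\qquad\phi_\pm=\phi_0\pm\psi .$$
Both $\phi_\pm-\frac{15}{16}\phi_0$ and $\frac{17}{16}\phi_0-\phi_\pm$ are convex. By the choice of $A$, the functions $\phi_\pm$ belong to $\mathcal S$ in the variable $x$. A gradient step from $0$ in the variable $y$, together with (5), gives
$$\min\phi_\pm\le-\|p\|^2/544\le-\gamma s\tau\sqrt\kappa/7000.\tag{6}$$

*Step 4: condition (2).* Parametrize the image of a $D$-line by arc length $t$ in the variable $y$, starting from its point nearest to the origin. Then $\phi_0=\mathrm{const}+t^2/2$ on it. The restriction $f$ of $e$ is convex, has a 1-Lipschitz derivative, and satisfies $|f(t)-f(-t)|\le4\gamma$ by (4).

We also have $f(t)-f(-t)\ge2f'(0)t-t^2/2$. Taking $t=2f'(0)$ gives $f'(0)^2\le2\gamma$. For $0\le t\le t'$ it follows that
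$$|f(t')-f(t)|\le|f'(0)|(t'-t)+(t'^2-t^2)/2\le\gamma+t'^2-t^2 .$$
The same bound holds on the negative half-line, and a change of sign of one argument costs at most $4\gamma$. Thus $|\Delta e|\le5\gamma+2|\Delta\phi_0|$, which is (2).

*Step 5: the two problems.* Take $F_0$ from Lemma 2.1 and put $F_\pm=F_0\pm\psi$. These functions have skeletons $\phi_\pm$, and the output of any $D$-method has the same law for both. At every point $F_++F_-=2F_0\ge-2\gamma$, while $\inf F_\pm\le\min\phi_\pm+\gamma$. By (6), the mean of the two errors at every point is at least the asserted quantity. □

REMARK 2.4. The estimate remains true for locally Lipschitz $F$. Make $\omega$ continuous by linear interpolation on the intervals $(\gamma-\varepsilon,\gamma)+2\gamma\mathbb Z$. These sets decrease to the empty set as $\varepsilon\to0$. A method examines finitely many points, so its run is unchanged with probability tending to one. □

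## 3. Stability of the Minimum in Concordant Families

DEFINITION 3.1. A family $\mathcal C\subset\mathcal S$ is *concordant* if, for any two points of a $D$-line, either $\Delta\psi\le2\gamma$ for all $\psi\in\mathcal C$, or $\Delta\psi\ge-2\gamma$ for all $\psi\in\mathcal C$. □

Adding constants and taking convex combinations preserve concordance. By continuity it extends to the closure of $D$, so in this section we assume that $D$ is closed.

In the next two lemmas, $\psi_j$ are finitely many members of a concordant family, $S=\sum_j\mu_j\psi_j$ is a convex combination, and $T\ge4\gamma$.

LEMMA 3.2. *Let $f_j$ and $f$ be the restrictions of $\psi_j$ and $S$ to a $D$-line. Let $\mathbf E_0$ denote expectation for the density proportional to $e^{-f/T}$ on this line. Then*
$$\sum_j\mu_j(\mathbf E_0f_j')^2\le29\gamma^2L/T .$$

*Proof.* Assume $\min f=f(0)=0$. Write $\{f\le u\}=[a(u),b(u)]$ and $Z=\int e^{-f/T}dt$. Then $Z\ge\sqrt{2\pi T/L}$, and
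$$Z\,\mathbf E_0f_j'=\int_0^\infty\big(f_j(b(u))-f_j(a(u))\big)\,e^{-u/T}\,\frac{du}T .$$

If $u'>u+2\gamma$, then $f(a(u'))-f(b(u))>2\gamma$. Concordance gives $f_j(b(u))\le f_j(a(u'))+2\gamma$. Let $u'\downarrow u+2\gamma$, and repeat the argument with $a$ and $b$ interchanged. We obtain
$$|f_j(b(u))-f_j(a(u))|\le2\gamma+\int_{\{u\le f\le u+2\gamma\}}|f_j'|\,dt .$$
By Fubini's theorem,
$$|\mathbf E_0f_j'|\le\frac{2\gamma}Z+(e^{2\gamma/T}-1)\,\mathbf E_0|f_j'|\le0.8\,\gamma\sqrt{\frac LT}+\frac{2.6\,\gamma}T\,\mathbf E_0|f_j'| .\tag{7}$$

Concordance, applied to the minimizers of $f_i$ and $f_j$, shows that the intervals $\{f_j\le\min f_j+2\gamma\}$ meet pairwise. So they have a common point, and $\sum_j\mu_j\min f_j\ge-2\gamma$.

Moreover $f_j'^2\le2L(f_j-\min f_j)$ and $\mathbf E_0f\le\mathbf E_0[tf'(t)]=T$. Therefore
$$\sum_j\mu_j\mathbf E_0f_j'^2\le2L(T+2\gamma)\le3LT .$$
The result follows from (7), Minkowski's inequality and $(0.8+2.6\sqrt3)^2<29$. □

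LEMMA 3.3. *Let $\Pi$ be a translate of the span of linearly independent $d_1,\dots,d_s\in D$. There are a point $\bar x\in\Pi$ and vectors $g_j$ in this span such that*
$$\sum_j\mu_jg_j=0,\qquad\sum_j\mu_j\langle g_j,d_i\rangle^2\le29\gamma^2L/T\quad(i=1,\dots,s),$$
*and, for all $y_j\in\Pi$,*
$$\sum_j\mu_j\psi_j(y_j)\ge\min S-sT+\sum_j\mu_j\Big(\langle g_j,y_j-\bar x\rangle+\frac l2\|y_j-\bar x\|^2\Big).\tag{8}$$

*Proof.* Let $X$ have density proportional to $e^{-S/T}$ on $\Pi$, and take all gradients along $\Pi$. Put $\bar x=\mathbf EX$ and $g_j=\mathbf E\nabla\psi_j(X)$. Integration by parts gives
$$\mathbf E\nabla S(X)=0,\qquad\mathbf E\langle\nabla S(X),X-\bar x\rangle=sT .$$
To bound $\langle g_j,d_i\rangle$, condition on the line through $X$ parallel to $d_i$, and use Lemma 3.2 and Jensen's inequality. For (8), take expectations in
$$\psi_j(y_j)\ge\psi_j(X)+\langle\nabla\psi_j(X),y_j-X\rangle+\frac l2\|y_j-X\|^2$$
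and sum with weights $\mu_j$. □

The term $sT$ in (8) depends on the dimension of $\Pi$. For two functions we can choose $\Pi$ of small dimension. Set
$$s_D=\min\{k,\lceil\eta^{-2}\ln(8\kappa)\rceil\},\qquad B=61\gamma\sqrt{s_D\kappa}/\eta .$$

LEMMA 3.4. *For members $\psi_1,\psi_2$ of a concordant family,*
$$\delta:=\min\frac{\psi_1+\psi_2}2-\frac{\min\psi_1+\min\psi_2}2\le B .$$

*Proof.* Let $x_1,x_2$ be the minimizers and $w_0=x_2-x_1$. We may assume $w_0\ne0$. Strong convexity gives $\delta\ge l\|w_0\|^2/8$.

While $w_{i-1}\neq0$, choose $d_i\in D$ such that $c_i=\langle w_{i-1},d_i\rangle$ satisfies $|c_i|\ge\eta\|w_{i-1}\|$, and put $w_i=w_{i-1}-c_id_i$. Then
$$\|w_i\|^2\le(1-\eta^2)\|w_{i-1}\|^2,\qquad\|w_{i-1}\|-\|w_i\|\ge\frac{c_i^2}{2\|w_{i-1}\|}\ge\frac{\eta|c_i|}2 .$$
After at most $\lceil\eta^{-2}\ln(8\kappa)\rceil$ steps, the point $y_2=x_1+\sum c_id_i$ satisfies
$$\|y_2-x_2\|^2\le\|w_0\|^2/(8\kappa),\qquad\sum|c_i|\le2\|w_0\|/\eta .$$

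If the $d_i$ are dependent, move the coefficients along a linear relation, in a direction that does not increase $\sum|c_i|$, until one vanishes. Repeating this, we may assume that the $d_i$ are independent. There are then at most $s_D$ of them.

Apply Lemma 3.3 with $\Pi=x_1+\operatorname{span}\{d_i\}$, $\mu_1=\mu_2=1/2$ and $y_1=x_1$. Here $g_1=-g_2$, so the linear terms in (8) sum to $\frac12\sum c_i\langle g_2,d_i\rangle$. Also $\psi_2(y_2)-\min\psi_2\le l\|w_0\|^2/16\le\delta/2$. Hence
$$\delta\le\frac\delta4+s_DT+\frac\gamma\eta\sqrt{\frac{29L}T}\,\|w_0\|\le\frac\delta2+s_DT+\frac{232\,\kappa\gamma^2}{T\eta^2}.$$
Take $T=16\gamma\sqrt{\kappa/s_D}/\eta$. This is at least $4\gamma$, because $s_D\eta^2\le1+\ln(8\kappa)\le16\kappa$. We get $\delta\le B$. □

THEOREM 3.5. *Let $q=\lceil\log_2(2\min\{\kappa,k+1\})\rceil$ and $M=2qB$.*

(1) *For every concordant family $\mathcal C$ there is a point $\hat x$ with $\psi(\hat x)\le\min\psi+M$ for all $\psi\in\mathcal C$.*

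(2) *If $D$ contains an orthonormal basis, the same holds with $M=8k\gamma\sqrt\kappa$.*

*Proof.* Normalize $\min\psi=0$ for all $\psi\in\mathcal C$. The sets $\{\psi\le M\}$ are compact and convex, so by Helly's theorem it suffices to treat $k+1$ functions. By the minimax theorem it then suffices to show $\min S\le M$ for each convex combination $S=\sum_j\mu_j\psi_j$ of them.

(1) Put $N=2^q$. By Lemma 3.4 and induction on $q$, the arithmetic mean $\hat S$ of any $N$ members of $\mathcal C$, repetitions allowed, has $\min\hat S\le qB$. It remains to find such a mean with $\min\hat S\ge\frac12\min S$.

If $N\ge2(k+1)$, take each $\psi_j$ at least $\lceil\mu_jN/2\rceil$ times. Then $\hat S\ge S/2$.

Otherwise $N\ge2\kappa$. Draw the $N$ members independently with probabilities $\mu_j$, and let $x$ minimize $S$. Since $\nabla S(x)=0$ and $\|\nabla\psi_j\|^2\le2L\psi_j$,
$$\mathbf E\min\hat S\ge\mathbf E\Big[\hat S(x)-\frac{\|\nabla\hat S(x)\|^2}{2l}\Big]\ge\Big(1-\frac\kappa N\Big)S(x)\ge\frac12\min S .$$

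(2) Apply Lemma 3.3 to the orthonormal basis, with $y_j$ the minimizer of $\psi_j$. The expression in parentheses in (8) is at least $-\|g_j\|^2/(2l)$. Hence
$$\min S\le kT+29k\kappa\gamma^2/(2T),$$
and we take $T=4\gamma\sqrt\kappa$. □

## 4. Global Optimization Properties of D-Methods

THEOREM 4.1. *Let $M$ be as in either part of Theorem 3.5. There is a deterministic $D$-method whose error on every γ-convex structured problem is at most $M+3\gamma$.*

*Proof.* Choose a basis $d_1,\dots,d_k$ in $D$. Make steps $\pm d_i$ while one of them decreases $F$. The points lie on a lattice and $F$ has bounded sublevel sets, so this stops at some $x^0$.

Then run through a fixed sequence of pairs that is dense among all pairs lying on $D$-lines, comparing the two points of each pair. After $n$ pairs, let $\mathcal C_n$ be the set of $\psi\in\mathcal S$ with $\psi(x^0)=0$ such that
$$\psi(x)\le\psi(y)+2\gamma\quad\text{whenever a comparison has shown }F(x)\le F(y).$$
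This set contains $\phi-\phi(x^0)$.

The last comparisons of the first stage give $|\langle\nabla\psi(x^0),d_i\rangle|\le2\gamma+L/2$ on $\mathcal C_n$. So the sets $\mathcal C_n$ are compact for locally uniform convergence, and $\psi\mapsto\min\psi$ is continuous on them. Their intersection is concordant, since the alternative in Definition 3.1 holds on a closed set of pairs that contains our sequence.

By Theorem 3.5 and compactness, for large $n$ some point $\hat x$ satisfies $\psi(\hat x)\le\min\psi+M+\gamma$ for all $\psi\in\mathcal C_n$. The method stops at the first such $n$ and returns such a point. Passing from $\phi$ to $F$ adds $2\gamma$. □

COROLLARY 4.2. *For $\kappa\ge4$, statements* (i)–(iii) *of the Introduction hold.*

*Proof.* In each case we apply Theorems 2.3 and 4.1.

(i) The pair $(1,\tau)$ with $\tau^2=\eta^{-2}-1$ is an obstruction, and $\tau\ge1/(\sqrt2\,\eta)\ge1$. For the upper estimate use $s_D\le k$ and $q=O(\ln k)$.

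For the other two statements, note that $q=O(\ln\kappa)$ and $s_D=O(\eta^{-2}\ln\kappa)$. So, in every dimension,
$$\rho(D)\le C\eta^{-2}\sqrt\kappa\,\ln^{3/2}\kappa.\tag{9}$$

(ii) The vector $v=(1,\dots,1)/\sqrt k$ shows that $(\lfloor k/(2b)\rfloor,1)$ is an obstruction. Since $\eta^2=b/k$, the upper estimate is (9). For $b=1$ use Theorem 3.5(2).

(iii) Let $|D|\le m$, $\lambda=\ln(3m/k)$ and $s=\lfloor k/(25\lambda)\rfloor\ge1$. Let $\xi$ be a standard Gaussian vector and $P$ an orthogonal projection of rank at most $s$. Then
$$\mathbf P\big(\|P\xi\|>\|\xi-P\xi\|\big)\le\mathbf E\,e^{(\|P\xi\|^2-\|\xi-P\xi\|^2)/4}\le3^{s/2}(2/3)^{k/2}.$$
There are at most $(em/s)^s$ subsets of $D$ of size $s$, and
$$s\ln\frac{\sqrt3\,em}s\le\frac{k(\lambda+\ln\lambda+3.7)}{25\lambda}<0.2\,k<\frac k2\ln\frac32 .$$
So some $v=\xi/\|\xi\|$ shows that $(s,1)$ is an obstruction.

For the upper estimate, take the coordinate vectors if $m<3k$. Otherwise put $b=\lfloor\log_3(m/k)\rfloor$ and split the coordinates into $\lceil k/b\rceil$ blocks of size at most $b$. On the unit sphere of each block take a 1-net with at most $3^b$ points. The union of these nets has at most $m$ elements, and $\eta^2\ge b/(8k)$. Now use (9). □

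## 5. Global Optimization Properties of a Nonmonotone Coordinate Method

Theorem 4.1 gives no useful bound on the number of comparisons. We obtain a polynomial bound under an additional condition.

ASSUMPTION 5.1. *The restriction of $\phi$ to every coordinate line is strongly convex with parameter $L/\nu$, where $1\le\nu\le\kappa$.* □

For coordinate directions and $\kappa\ge4$, Example 1.3 satisfies this with $\nu=2$. The problems of Theorem 2.3 with $v=(1,\dots,1)/\sqrt k$ satisfy it with $\nu=3$. So for $\nu=3$, descent still stops at order $k\kappa\gamma$, and the lower estimate of order $k\gamma\sqrt\kappa$ still applies.

Let $n\ge3$ be the least integer with $n/\ln n\ge120\nu\sqrt\kappa$. Thus $n=O(\nu\sqrt\kappa\ln(2\kappa))$. Set
$$h=\sqrt{\gamma/(Ln)},\qquad T=\gamma\sqrt\kappa,\qquad N=\lceil6400\,kn\sqrt\kappa\rceil .$$

**RANK WALK ALGORITHM (RWA).** The current point $x$ lies in $x^0+h\mathbb Z^k$. One step is as follows.

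1. Choose a coordinate uniformly at random. Let $z_1,z_2,\dots$ be the lattice points on the corresponding line through $x$, in order of increasing $F$, with ties broken from left to right. Let $x=z_r$.
2. If $r>n$, move to $z_1$.
3. If $r\le n$, move to each of $z_{r-1},z_{r+1}$ whose index lies in $\{1,\dots,n\}$ with probability $1/4$. With the remaining probability, stay at $x$.

A *cycle* consists of an independent random number of steps, uniform on $\{0,\dots,N-1\}$.

Fix a lattice line and subtract from $\phi$ and $F$ the minimum of $\phi$ on the whole real line. Let $f(t)$ be the resulting restriction of $\phi$, with $f(0)=\min f=0$. Let $t_r$ be the position of $z_r$, and write $f_r=f(t_r)$, $F_r=F(z_r)$. Note that $f_j\le f_r+2\gamma$ for $j\le r$.

LEMMA 5.2. (1) *If $r>n$, then $f_r\ge6\gamma+6T\ln r$.*

(2) *If $r\le n$, then*
$$|t_r|\le2nh,\qquad F_{r+1}-F_r\le3\gamma,\qquad\Big|\sum_{j\le r}f'(t_j)\Big|\le5\gamma/h .$$

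*Proof.* (1) Some $j\le r$ has $|t_j|\ge(r-1)h/2$. Since $r/\ln r\ge120\nu\sqrt\kappa$,
$$f_r\ge\frac{\gamma(r-1)^2}{8\nu n}-2\gamma\ge14T\ln r-2\gamma\ge6\gamma+6T\ln r .$$

(2) If $f_r\le4\gamma$, then $t_r^2\le8\nu\gamma/L\le n^2h^2$. Otherwise all lattice points between $0$ and $t_r/2$ have $f\le f_r/2<f_r-2\gamma$, and so precede $z_r$. In both cases $|t_r|\le2nh$.

The interval $[-rh/2,rh/2]$ contains a lattice point of rank at least $r$. Hence $f_r\le\gamma n/8+2\gamma\le\gamma n/4$. Within distance $h$ of the set $\{f\le\gamma n/4\}$ we have
$$|f'|\le\sqrt{L\gamma n/2}+Lh\le\gamma/h.\tag{10}$$
Applying this to the right neighbour of the rightmost of $z_1,\dots,z_r$ gives $F_{r+1}\le F_r+3\gamma$.

By (10), the set $U=\bigcup_{j\le r}[t_j,t_j+h]$ satisfies
$$\{f<F_r-2\gamma\}\subset U\subset\{f\le F_r+2\gamma\}.$$
The integral of $f'$ over the inner set is zero. The remaining parts on the two half-lines contribute with opposite signs, each at most $4\gamma$ in absolute value. So $|\int_Uf'|\le4\gamma$. This integral differs from $h\sum_{j\le r}f'(t_j)$ by at most $rLh^2/2\le\gamma/2$. □

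Let $p=(p_r)$ be a finitely supported law of the rank, and let $H$ denote Shannon entropy with natural logarithms. Put
$$P=\sum_{r\le n}p_r,\qquad V=\sum_{r<n}|p_r-p_{r+1}|,\qquad Q=\sum_{r>n}p_rf_r .$$
Let $W=V^2/P$, with $W=0$ if $P=0$, and let $Y=TW/16+Q/2$.

LEMMA 5.3. (1) *One step on the line changes $\sum_rp_rF_r-TH(p)$ by at most $3\gamma/\sqrt\kappa-Y$.*

(2) *For every real $a$,*
$$\sum_rp_r\Big(f'(t_r)(t_r+a)-\frac l2(t_r+a)^2\Big)\le7\gamma n+3200\,n\sqrt\kappa\;Y .$$

*Proof.* (1) We have $F_1\le2\gamma$. By Lemma 5.2, the mean of $F$ changes by
$$\frac14\sum_{r<n}(p_r-p_{r+1})(F_{r+1}-F_r)-\sum_{r>n}p_r(F_r-F_1)\le\frac{3\gamma V}4-\sum_{r>n}p_r(f_r-3\gamma).$$

For the entropy, first perform the walk on the ranks $1,\dots,n$. Its result is the mean of two laws. One averages $p$ over the pairs $(1,2),(3,4),\dots$, and the other over $(2,3),(4,5),\dots$. Their $\ell_1$-distances $V_1,V_2$ from $p$ add up to $V$.

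Each averaging increases $H$ by the relative entropy of $p$ with respect to the averaged law. By Pinsker's inequality for measures of mass $P$, this is at least $V_i^2/(2P)$. By concavity, the walk increases $H$ by at least $(V_1^2+V_2^2)/(4P)\ge W/8$.

Next merge the ranks $r>n$ into rank 1. Apply Gibbs' inequality with the weights $r^{-3}$ for $r>n$ and $1-1/(2n^2)$ for $r=1$, whose sum is at most one. It bounds the loss of entropy by $n^{-2}+3\sum_{r>n}p_r\ln r$.

Since $V\le\sqrt W$, Lemma 5.2(1) now bounds the total change by
$$\frac{3\gamma\sqrt W}4-\frac{TW}8+\frac T{n^2}-\frac Q2\ \le\ \frac{9\gamma^2}{4T}+\frac T{n^2}-Y\ \le\ \frac{3\gamma}{\sqrt\kappa}-Y .$$

(2) For $r>n$ the expression in parentheses is at most $f'(t_r)^2/(2l)\le\kappa f_r$. For $r\le n$, use $(t_r+a)^2\ge a^2/2-t_r^2$ and $|t_r|\le2nh$ to bound it by
$$6\gamma n+af'(t_r)-la^2/4 .$$
So the whole sum is at most $\kappa Q+6\gamma n+J^2/(lP)$, where $J=\sum_{r\le n}p_rf'(t_r)$. The last term is absent if $P=0$.

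Summation by parts and $p_n\le P/n+V$ give $|J|\le(5\gamma/h)(2V+P/n)$. Therefore
$$J^2/(lP)\le200\,\kappa\gamma nW+50\,\kappa\gamma/n .$$
The assertion follows because $n\ge120\sqrt\kappa$. □

THEOREM 5.4. *Let problem (1) be γ-convex structured, let Assumption 5.1 hold, and put $\phi^*=\min\phi$. After $j$ cycles of RWA the current point $x$ satisfies*
$$\mathbf EF(x)-\inf F\le2^{-j}(\phi(x^0)-\phi^*)+2\cdot10^4\,kn\gamma .$$
*A step from a point $x$ needs $O\big(n\ln n+\ln(2+(\phi(x)-\phi^*)/\gamma)\big)$ coordinate comparisons.*

*Proof.* Let $X^m$ be the point after $m$ steps from $x^0$. Its law has finite support. Put
$$\Psi_m=\mathbf EF(X^m)-TH(X^m).$$
For each lattice line compute $Y$ from the conditional law of $X^m$ on that line. Let $Y_m$ be the mean of $Y$ over a uniform coordinate and the corresponding line through $X^m$.

A step does not leave the chosen line. So the chain rule for entropy, its concavity and Lemma 5.3(1) give
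$$\Psi_{m+1}-\Psi_m\le3\gamma/\sqrt\kappa-Y_m.\tag{11}$$

Let $x^*$ minimize $\phi$. Strong convexity gives
$$\phi(x)-\phi^*\le\sum_i\Big(\partial_i\phi(x)(x_i-x_i^*)-\frac l2(x_i-x_i^*)^2\Big).$$
By Lemma 5.3(2),
$$\mathbf E\phi(X^m)-\phi^*\le7k\gamma n+3200\,kn\sqrt\kappa\;Y_m.\tag{12}$$

The Gibbs variational inequality, with summation over the lattice, yields
$$\Psi_N\ge-T\ln\sum_xe^{-F(x)/T}\ge\phi^*-\gamma-kT\ln\Big(1+\frac{\sqrt{2\pi T/l}}h\Big)\ge\phi^*-\gamma-2kT\ln n .$$
Since $T\ln n\le\gamma n/120$, we get $\Psi_0-\Psi_N\le\phi(x^0)-\phi^*+k\gamma n$.

Average (11) and (12) over $m=0,\dots,N-1$. At the end of one cycle,
$$\mathbf E\phi(x)-\phi^*\le\frac12(\phi(x^0)-\phi^*)+9608\,k\gamma n .$$
Iterating this and passing from $\phi$ to $F$ proves the first assertion.

By Assumption 5.1, the difference $F(t+nh)-F(t)$ on a line is positive for $t\ge0$ and negative for $t\le-nh$. Doubling and bisection on a grid of spacing $nh$ therefore find a lattice point with $|t|\le nh$. This takes $O(\ln(2+(\phi(x)-\phi^*)/\gamma))$ comparisons. By Lemma 5.2, sorting the lattice points within $3nh$ of it identifies $z_1,\dots,z_n$, which is all that a step requires. □

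A step increases $F$ by at most $3\gamma$. Hence expected error $O(kn\gamma)$ is reached with a number of comparisons polynomial in $k$, $\kappa$ and $\ln(2+(\phi(x^0)-\phi^*)/\gamma)$. This is statement (iv).

## 6. Conclusion

The linear dependence on $\kappa$ in the estimate of [1] for coordinate descent comes from accepting only improving steps. Comparisons along any spanning set of directions contain enough information to reduce it to $\sqrt\kappa$. By Theorem 2.3 with $s=1$, the exponent cannot be lowered unless $D\cup(-D)$ is dense in the sphere. The factor $k$ is also unavoidable, up to a logarithm, for every set of polynomially many directions. These lower estimates do not cover methods that may choose directions freely from the whole sphere.

Three questions remain open:

- the exact dependence on $k$ for an individual set $D$, within the factor $\sqrt k\ln k$ left in (i);
- the need for the logarithms of $\kappa$ in (ii) and (iii);
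- the existence of a polynomial method of optimal accuracy for general $D$ and without Assumption 5.1.

The numerical constants have not been optimized, so the results concern orders of magnitude.
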